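# WHICH GEOMETRIES ADMIT EFFICIENT CERTIFICATION OF PAIRWISE READOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When node representations are missing, certifying a graph score requires maximizing a nonnegatively weighted sum of inner products over all completions. Recent work gives a minimum-cut certificate for representations near a plane. We determine which geometries admit efficient certification in arbitrary dimension. For a polytope, the answer depends only on the edges that the admissible linear fields expose. If these edges can be oriented with pairwise nonnegative inner products, a linear program computes the maximum exactly on every graph. Otherwise it is NP-hard even to enclose the maximum within a small constant times the total weight. For an arbitrary compact set with unrestricted fields, tractability is decided by whether linear maximization preserves a nonobtuse cone order, which need not be a lattice order. As an application, for residual tubes of radius $\varepsilon$ around subspaces in general position, two sign tests decide whether the best efficient certificate has width $\Theta(1)$, $\Theta(\varepsilon)$, or $O(\varepsilon^2)$ per unit weight. All three orders occur in rank three.

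## 1 INTRODUCTION

A threshold decision based on a graph score is certified when no admissible choice of the missing representations changes it. For a score built from inner products, observed nodes contribute linear fields, and missing nodes are coupled to one another. Nonnegative weights make every coupling attractive. Whether the resulting maximization is easy then depends on the set in which each vector varies.

Anonymous (2026) studies a thin tube around a two-dimensional subspace. The relevant boundary of the projected polygon is a chain, minimum cut optimizes over such chains, and lifting gives an enclosure of width $O(\varepsilon^2)$. That work poses the broader question of when shared geometry makes worst-case certification efficient. Its method is planar, since a boundary in higher dimension need not be a chain or a lattice.

We answer the question by a condition on a single vector. The condition makes no reference to graphs or gadgets, and unless $\mathrm P=\mathrm{NP}$ it is both necessary and sufficient. The main step shows that an ordering of single-vector ties extends to all ties of the coupled system. A shortest unordered tie would be the long side of a polygon inscribed in a conic, and the shorter sides would order it.

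**Contributions.**

- **An edge criterion for all polytopes.** Certification is tractable exactly when the visible edges admit a coherent orientation. The test and the algorithm take polynomial time, with the dimension and vertex list part of the input. Restricted field cones and indefinite bilinear scores are covered (Theorem 1).
- **An order criterion for all compact sets.** With unrestricted fields, preservation of a cone order is the only source of tractability (Theorem 2). Some curved bodies qualify. No smooth body of dimension at least two does.

**Application to residual tubes.** The edge criterion extends the quadratic-width certificate to higher rank and gives matching lower bounds where the extension fails (Theorem 3).

## 2 MODEL AND MAIN RESULTS

Let $K\subset\mathbb R^n$ be nonempty and compact, $H$ a closed convex cone, and $M$ a symmetric rational matrix. The main case is $M=I$. An instance has $g$ unknown columns $x_i\in K$ and rational data, with score:

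$$J(x)=\sum_{i<j}w_{ij}\langle x_i,Mx_j\rangle+\sum_i\langle h_i,x_i\rangle,\qquad w_{ij}\ge0,\quad h_i\in H. \tag{1}$$

Write $U=\max_{K^g}J$, $W=\sum_{i<j}w_{ij}$, and $\Sigma=W+\sum_i\|h_i\|$. An *enclosure* is an interval containing $U$. A width is *NP-hard* if computing enclosures of that width on all instances is NP-hard.

**Native fields and visible edges.** The model is *native* if $K\subset\operatorname{span}H$ and $MK\subset H$. The second condition says that an observed neighbor in $K$ produces an admissible field. An edge of a polytope $K$ is *visible* if it is the set of maximizers of some field in the relative interior of $H$. We identify an oriented edge with the difference of its endpoints. The model is *coherent* if its visible edges can be oriented so that:

$$\langle e,Me'\rangle\ge0\qquad\text{for all visible edges }e,e',\text{ including }e=e'. \tag{2}$$

**Ordered sets.** Let $T(p)$ denote the maximizer of $\langle p,\cdot\rangle$ on $K$ whenever it is unique. A cone $D$ is *nonobtuse* if it lies in its dual $D^*=\{z:\langle z,v\rangle\ge0\ \forall v\in D\}$. We call $K$ *ordered* if some closed convex nonobtuse cone $D$ with nonempty interior satisfies:

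$$T(p+v)-T(p)\in D\qquad\text{whenever }v\in D\text{ and both points are defined}. \tag{3}$$

Table 1: The classification. The number of unknown vectors is unrestricted.

| Geometry | Criterion | If it holds | If it fails |
|---|---|---|---|
| Polytope, native fields | Coherence (2) | Exact polynomial time | Width $cW$ is NP-hard |
| Compact set, all fields | Order (3) | Approximation scheme | Width $c\Sigma$ is NP-hard |

**Theorem 1 (Edge criterion).** *Consider a native model in which $K$ is a polytope given by rational vertices and $H$ is given by rational generators. Coherence is decidable in polynomial time.*

*(a) If the model is coherent, then $U$ and a maximizer are computable in polynomial time, with $K,H,M$ part of the input.*

*(b) For every fixed model that is not coherent, there is $c>0$ such that width $cW$ is NP-hard.*

Every obstruction that a large graph could create is thus already present among the edges of one polytope.

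**Theorem 2 (Order criterion).** *Fix any nonempty compact $K\subset\mathbb R^n$, with $M=I$ and $H=\mathbb R^n$.*

*(a) If $K$ is ordered, a linear program on any $\eta$-net of $K$ gives an enclosure of width $O(\eta\Sigma)$. If rational $\eta$-nets can be listed in time polynomial in $1/\eta$, the running time is polynomial in the input size and $1/\eta$.*

*(b) If $K$ is not ordered, there is $c>0$ such that width $c\Sigma$ is NP-hard.*

Part (b) assumes no convexity, smoothness, or effective description of $K$.

**Residual tubes.** Let $S\subset\mathbb R^n$ be a rational subspace of rank $r\ge1$ with orthogonal projector $P$. Assume that $C=S\cap\mathbb R^n_+$ spans $S$. Following Anonymous (2026), take $M=I$, $H=C$, and:

$$K_\varepsilon=\{b\in[0,1]^n:\|(I-P)b\|_\infty\le\varepsilon\}.$$

Fix the radius $\varepsilon_0>0$ of Lemma 13. The *long* edges are the visible edges of $K_0$. The *short* edges are the visible edges of $Q=PK_{\varepsilon_0}$. Consider three conditions:

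- **(C0)** The long edges can be oriented with pairwise nonnegative inner products.
- **(C1)** The long and short edges can be oriented so that all long–long and long–short inner products are nonnegative.
- **(C1⁺)** Condition (C1) still holds when the long edges include every edge of $K_0$ contained in the maximizing face of a nonzero field of $C$.

We say that $S$ is in *general position* if all square submatrices of $P$ of order less than $r$ are nonsingular. This holds for almost every subspace when $n\ge2r-1$.

**Theorem 3 (Certificate widths in every rank).** *For each $S$ there are $c,c',\varepsilon_1>0$ such that the following hold for every rational $0<\varepsilon\le\varepsilon_1$.*

*(a) If (C0) fails, width $cW$ is NP-hard.*

*(b) If (C0) holds, width $c'\varepsilon W$ is attainable in polynomial time. If in addition (C1) fails, width $c\varepsilon W$ is NP-hard.*

*(c) If (C1⁺) holds, width $c'\varepsilon^2W$ is attainable in polynomial time.*

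*In general position, (C1) and (C1⁺) coincide. Each of $W$, $\varepsilon W$, and $\varepsilon^2W$ is the optimal order for some subspace of rank three, unless $\mathrm P=\mathrm{NP}$.*

Every plane satisfies (C1⁺). Indeed, each relevant edge is perpendicular to a nonzero field in the nonobtuse cone $C$, and a quarter turn preserves inner products. This accounts for the rank-two certificate.

## 3 AN EXACT LOCAL ORACLE

We allow a different compact convex set $K_i$ in a Euclidean space $E_i$ for each column. Put $X=\prod_iK_i$ and write:

$$J_h(x)=\tfrac12B(x,x)+\langle h,x\rangle,\qquad B(x,y)=\langle x,Ay\rangle,$$

where $A$ is symmetric with zero diagonal blocks. The *conditional field* of column $i$ is $(h+Ax)_i$.

The score is affine in each column. Replacing the columns by independent random points with the same means therefore preserves its expectation. Consequently, passing to convex hulls does not change $U$. For polytopes, every maximizer is a convex combination of maximizing vertices of $X$.

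### 3.1 The local program and its covers

Given finite label sets $\mathcal L_i\subset K_i$, the standard local relaxation is:

$$\mathrm{LP}=\max\ \sum_{i<j}\mathbb E_{\mu_{ij}}\langle x_i,A_{ij}x_j\rangle+\sum_i\mathbb E_{\mu_i}\langle h_i,x_i\rangle.$$

Here $\mu_i$ is a distribution on $\mathcal L_i$, and $\mu_{ij}$ is a coupling of $\mu_i$ and $\mu_j$. The value is at least the maximum score on $\prod_i\mathcal L_i$.

A *cover* is specified by permutations $\pi_{ij}\in\mathfrak S_m$ for $i<j$. For each $i$ and $\gamma\in\mathfrak S_m$, it has a column $x_{i,\gamma}\in K_i$ with field $h_i$. The block $A_{ij}$ couples $(i,\gamma)$ to $(j,\pi_{ij}\gamma)$.

**Lemma 4 (Symmetry gives exactness).** *Suppose there are vectors $c_i$ such that, in every cover, $\sum_{i,\gamma}\langle c_i,x_{i,\gamma}\rangle$ has a unique maximizer among the optimal configurations. Then $\mathrm{LP}\le U$.*

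*Proof.* Take an optimal basic LP solution. Its entries are rational, with a common denominator $m$. Represent $\mu_i$ as the uniform distribution on a list $a_i(1),\dots,a_i(m)$. Each $\mu_{ij}$ is then the law of $(a_i(l),a_j(\pi_{ij}l))$ for uniform $l$ and some permutation $\pi_{ij}$. In the resulting cover, the assignment $x_{i,\gamma}=a_i(\gamma(1))$ scores $m!\,\mathrm{LP}$.

Right multiplication of $\gamma$ preserves both the cover and the tie-breaking functional. The selected optimizer is therefore independent of $\gamma$, so it scores at most $m!\,U$. □

### 3.2 Exchange without a lattice

Let $\sigma(p)=\max_{x\in K}\langle p,x\rangle$. This Lipschitz function has gradient $T(p)$ wherever $T(p)$ is defined, which is almost everywhere. Fix $v$ and a closed convex cone $D$. Then $T(p+v)-T(p)\in D$ for almost every $p$ if and only if:

$$\sigma(p+v+z)+\sigma(p)\ge\sigma(p+v)+\sigma(p+z)\qquad\text{for all }p\text{ and all }z\in D^*. \tag{4}$$

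Both statements say that $\sigma(\cdot+v)-\sigma(\cdot)$ is nondecreasing along $D^*$. Differentiating (4) also gives the inclusion wherever both maximizers are unique.

The next lemma is a cone version of a parallelogram property from comparative statics (Dziewulski & Quah, 2024).

**Lemma 5 (Exchange).** *Let $K$ be compact and convex, and let $D,D'$ be closed convex cones. Suppose (4) holds for every $v\in(D')^*$. Then for all $x,y\in K$ there are $u,\ell\in K$ with:*

$$u+\ell=x+y,\qquad u-x\in D,\qquad u-y\in D'.$$

*The hypothesis holds with $D'=D$ if $K$ is a polytope with all edges in $D\cup(-D)$.*

*Proof.* Suppose no such pair exists. The compact convex set $\{(u-x,u-y,u+\ell-x-y):u,\ell\in K\}$ then misses $D\times D'\times\{0\}$. Separation gives $z\in D^*$, $v\in(D')^*$, and $p$ with:

$$\sigma(p+v+z)+\sigma(p)<\langle p+z,x\rangle+\langle p+v,y\rangle.$$

This contradicts (4).

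For the last assertion, fix $v\in D^*$. For almost every $p$, the segment $[p,p+v]$ meets only normal cones of vertices and, transversally, normal cones of edges. At each crossing the maximizer moves by an edge vector $e$ with $\langle v,e\rangle>0$. Such an edge cannot lie in $-D$, so it lies in $D$. Summing gives $T(p+v)-T(p)\in D$. □

Whenever $u+\ell=x+y$ in $X$, expansion gives:

$$J_h(u)+J_h(\ell)-J_h(x)-J_h(y)=B(u-x,u-y). \tag{5}$$

*Proof of Theorem 2(a).* Replace $K$ by its convex hull, and choose $c\in\operatorname{int}D$. This vector is strictly positive on $D^*\setminus\{0\}$, which contains $D\setminus\{0\}$. In any instance, let $x,y$ both maximize $\sum_i\langle c,x_i\rangle$ among the optimal configurations.

Apply Lemma 5 to each column with $D'=D^*$. The right side of (5) is a nonnegative combination of inner products between $D$ and $D^*$. Hence $u$ is optimal, and the choice of $x,y$ forces $x=u=y$.

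Covers are instances of the same model, so Lemma 4 applies. Rounding an optimizer to the net gives:

$$\mathrm{LP}\le U\le\mathrm{LP}+\eta\Big(2W\max_{x\in K}\|x\|+\sum_i\|h_i\|\Big).\qquad\square$$

### 3.3 From visible edges to all ties

With restricted fields, the invisible edges are arbitrary, and Lemma 5 applies only within a visible face. We must also compare optimizers that share no such face.

Let each $K_i$ be a polytope and each $O_i\subset E_i$ a nonempty open convex cone. Put $O=\prod_iO_i$. An edge of $K_i$ is now called visible if a field in $O_i$ exposes it, and we regard it as a vector in $\prod_iE_i$. Assume the visible edges are oriented so that:

$$B(e,e')\ge0\qquad\text{for all visible }e,e'. \tag{6}$$

Let $D$ be the cone they generate, so that $B\ge0$ on $D\times D$. Define:

$$\mathcal H=\{h:h+Ax\in O\text{ for all }x\in X\}.$$

This set is open, and $\mathcal H+O\subset\mathcal H$. Let $\Omega(h)$ be the set of vertices of $X$ maximizing $J_h$. A *tie* is a two-element set $\{x,x'\}$ that equals $\Omega(h)$ for some $h\in\mathcal H$. It is *ordered* if $x'-x\in D\cup(-D)$.

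We use two facts for $h\in\mathcal H$. First, a small perturbation of $h$ selects any prescribed face of $\operatorname{conv}\Omega(h)$. No three vertices of $X$ are collinear, so the endpoints of every edge of this hull form a tie. Second, writing $q(e)=B(e,e)$, we have:

$$q(y-y')\ge0\qquad(y,y'\in\Omega(h)). \tag{7}$$

Otherwise the midpoint of $y$ and $y'$ would score above the maximum.

**Lemma 6 (Local-to-global ordering).** *Every tie is ordered.*

*Proof.* Suppose not. There are finitely many ties, so choose an unordered tie $\{x,x'\}$ minimizing $q(x'-x)$. Let $\bar x$ be its midpoint. The fields $h\in\mathcal H$ with $\Omega(h)=\{x,x'\}$ form a nonempty relatively open subset of the hyperplane:

$$\Pi=\{h:\langle h+A\bar x,x'-x\rangle=0\}.$$

For such an $h$, put $p=h+A\bar x\in O$ and $h_t=h+tp$ for $t\ge0$. This ray stays in $\Pi\cap\mathcal H$ and lies on a line through $-A\bar x$.

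If vertices $x,x',y,y'$ are affinely independent, the fields giving them equal scores form an affine subspace of codimension two in $\Pi$. Its affine hull with $-A\bar x$ is a proper subspace of $\Pi$. Choose $h$ outside these finitely many hulls. Then every $\Omega(h_t)$ containing $x,x'$ has affine dimension at most two.

*Case 1: the pair stays optimal for all $t$.* Dividing the scores by $t$ and letting $t\to\infty$ shows that $x,x'$ lie in the face $F$ of $X$ exposed by $p$. Since $O$ is open, every edge of $F$ is a translate of a visible edge.

Apply Lemma 5 to $x,x'\in F$ with $D'=D$. By (5), the resulting point $u$ maximizes $J_h$, so $u\in[x,x']$. One of $u-x$ and $u-x'$ is then a nonzero multiple of $x'-x$ lying in $D$. The tie is ordered, a contradiction.

*Case 2: the pair is optimal up to a last time $\tau>0$.* Then $\Omega(h_\tau)$ contains a further vertex and is the vertex set of a convex polygon. Each of its vertices $y\notin\{x,x'\}$ has caught up with $x$, so $\langle p,y-x\rangle>0$. Since $\langle p,x'-x\rangle=0$, the segment $[x,x']$ is a side. List the vertices in boundary order as $x=y_0,\dots,y_k=x'$, with $k\ge2$, and put $e_i=y_i-y_{i-1}$.

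For any vertices $a,b,y$ of the polygon, equality of scores gives:

$$B(y-a,b-y)=\langle2h_\tau+A(a+b),\,y-a\rangle=:\phi_{ab}(y). \tag{8}$$

The right side is an affine function of $y$ that vanishes at $a$ and $b$. We claim that:

$$\phi_{y_iy_k}(y_j)>0\qquad(0\le i<j<k). \tag{9}$$

For $i=0$, the value is $2(1+\tau)\langle p,y_j-x\rangle>0$. Let $1\le i\le k-2$ and assume the claim for $i-1$. Then $B(e_i,y_k-y_i)>0$, and (7) gives:

$$\phi_{y_iy_k}(y_{i-1})=-q(e_i)-B(e_i,y_k-y_i)<0.$$

The diagonal $[y_i,y_k]$ separates $y_{i-1}$ from the vertices $y_j$ with $i<j<k$. The affine function is therefore positive at those vertices, proving (9). In particular:

$$B(e_i,y_k-y_i)>0\qquad(1\le i<k). \tag{10}$$

It follows that $q(y_k-y_{i-1})>q(e_i)+q(y_k-y_i)$, and hence $q(x'-x)>\sum_{i=1}^kq(e_i)$. By (7), each side $e_i$ has smaller $q$ than $x'-x$. Each side is a tie, so minimality makes it ordered.

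Replacing $D$ by $-D$ if necessary, assume $e_k\in D$. If $y_k-y_i\in D$, then (10) excludes $e_i\in-D$. Thus $e_i\in D$ and $y_k-y_{i-1}\in D$. Downward induction gives $x'-x\in D$, a contradiction. □

### 3.4 Exactness and witness construction

**Proposition 7 (Exact local oracle).** *Assume (6), and suppose $h+Ax$ lies in the closure of $O$ for every $x\in X$. With the vertices as labels, $\mathrm{LP}=U$. For rational data, a maximizer is computable in polynomial time.*

*Proof.* Both values are continuous in $h$. Adding a small vector of $O$, we may assume $h\in\mathcal H$.

We first make the orientation linear. By (6), a visible edge in $D\cap(-D)$ has zero $B$-product with every visible edge, so it may be reversed freely. Some linear functional is positive on $D\setminus(-D)$. Perturb it to a functional $c=(c_i)$ that vanishes on no visible edge, and orient the free edges by $c$. Now (6) still holds, and $c$ is positive on every nonzero vector of the new cone $D$.

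By Lemma 6, $c$ is nonconstant on every edge of $\operatorname{conv}\Omega(h)$. It therefore has a unique maximizer on this hull, and hence among the optimal configurations. Every cover inherits (6), and its conditional fields are conditional fields of the original instance. The same conclusion thus holds in every cover, and Lemma 4 gives $\mathrm{LP}=U$.

Replacing one $K_i$ by a vertex preserves the hypotheses. To find a maximizer, fix the columns in turn at vertices that preserve the LP value. □

*Proof of Theorem 1(a) and the test.* Take $E_i=\operatorname{span}H$ and $O_i=\operatorname{relint}H$. In a native model, every conditional field lies in $H$, and (2) implies (6). Proposition 7 applies.

Two vertices span a visible edge exactly when some strictly positive combination of the generators of $H$ scores them equally and above all other vertices. This is a linear feasibility problem. To test (2), link two edges when their product is nonzero, propagate orientations along a spanning forest, and check all products. □

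## 4 THE HARDNESS BOUNDARY

We use one external hardness result. There is an absolute $\gamma_0>0$ such that it is NP-hard to enclose the maximum cut of a graph with $m$ edges in an interval of width $\gamma_0m$ (Papadimitriou & Yannakakis, 1991; Arora et al., 1998).

### 4.1 A frustrated cycle of edges encodes cuts

If the spanning-forest test fails, a violated link closes a cycle $e_1,\dots,e_k,e_{k+1}=e_1$, with $k\ge1$, such that:

$$\prod_{l=1}^k\beta_l<0,\qquad\beta_l=\langle e_l,Me_{l+1}\rangle. \tag{11}$$

This is the balance criterion of Harary (1953). It applies equally when only prescribed pairs of edges are tested.

**Lemma 8 (Quantitative obstruction).** *Fix a rational polytope $K$ and a rational polyhedral cone $H$, not necessarily native. Suppose visible edges $e_1,\dots,e_k$ satisfy (11), and none is orthogonal to $\operatorname{span}H$. With $\kappa=\min_l|\beta_l|$, width $\gamma_0\kappa W/(2k)$ is NP-hard.*

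*Proof.* Let $o_l$ be the midpoint of edge $e_l$, and let $p_l\in\operatorname{relint}H$ be a rational field exposing it. Take a graph with $m\ge1$ edges, and give each vertex a column of type $1$. Replace each graph edge by a path with $k$ links whose new internal columns have types $2,\dots,k$. Give link $l$ the weight $4/|\beta_l|$. Then $W\le4km/\kappa$.

For column $i$ of type $l(i)$, choose a rational $r_i\in\operatorname{span}H$ of norm $O(m)$ with:

$$\Big\langle r_i+\sum_jw_{ij}Mo_{l(j)},\ e_{l(i)}\Big\rangle=0.$$

Set $h_i=Lp_{l(i)}+r_i$. The field $p_l$ prefers the endpoints of $e_l$ to all other vertices by a fixed margin, and the rest of each conditional field has norm $O(m)$. Thus some $L=O(m)$ puts every $h_i$ in $H$ and confines each column of an optimal vertex configuration to the endpoints of its edge.

Write $x_i=o_{l(i)}+s_ie_{l(i)}/2$ with $s_i=\pm1$. All terms linear in $s$ cancel, and link $l$ contributes $\operatorname{sign}(\beta_l)s_is_j$. By (11), the best total on a path is $k$ if its end signs differ and $k-2$ if they agree. Hence $U$ is a known constant plus twice the maximum cut. The stated width is at most $2\gamma_0m$. □

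In a native model, all edges lie in $\operatorname{span}H$. This proves Theorem 1(b).

### 4.2 Every nontrivial compact set supports a two-state switch

A curved body may have no edges, so a binary choice must be created by coupling. In Sections 4.2 and 4.3, take $M=I$ and $H=\mathbb R^n$, and replace $K$ by its convex hull.

A function on $K^N$ is *expressible* if it has the form $\text{constant}+\max_yJ(x,y)$ for an instance with real coefficients and auxiliary columns $y$. A nonempty compact set $R\subset K^N$ is *enforceable* if there are expressible *penalties* $\Phi_k\le0$ that tend to $0$ uniformly on $R$ and to $-\infty$ uniformly on compact sets disjoint from $R$.

**Lemma 9 (Closure).** *The sets $K^N$ are enforceable. Enforceability is preserved by products, nonempty finite intersections, projection onto a subset of columns, and passage to the maximizers of an expressible function.*

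Appendix A gives the proof.

**Lemma 10 (Two states).** *If $K$ is not a point, some two-element subset of $K$ is enforceable.*

*Proof.* Let $o$ be the center of the smallest ball containing $K$. Its boundary meets $K$ in a set $R_0$ with at least two points. The maximizers of $\langle x-o,y-o\rangle$ are the pairs $x=y\in R_0$, so $R_0$ is enforceable.

Among enforceable subsets of $R_0$ with at least two points, choose $R$ of least affine dimension $d$. If $d=1$, then $R$ has two points, because it lies on a sphere.

Suppose $d\ge2$. By minimality, every linear functional that is nonconstant on $R$ has a unique maximizer there. Every relative boundary point of $\operatorname{conv}R$ therefore belongs to $R$. A convex body whose boundary lies on a sphere is the whole ball, so $R$ is a full sphere in its affine hull.

Let $o'$ be its center, and choose $e\ne0$ parallel to that hull. On $R^3$, maximize:

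$$\langle x-o'+e,\,y-o'\rangle+\langle x-o'-e,\,z-o'\rangle.$$

Eliminating $y,z$ leaves a positive multiple of $\|x-o'+e\|+\|x-o'-e\|$. This is largest exactly when $x-o'\perp e$. That equator is enforceable, has at least two points, and has affine dimension $d-1$, a contradiction. □

### 4.3 Signals either encode cuts or order the set

*Proof of Theorem 2(b).* We show by induction on $n$ that $K$ is ordered or some width $c\Sigma$ is NP-hard. A point is ordered. Otherwise, fix an enforceable pair $\{a,b\}$.

A *switch* is an enforceable set $\{x^0,x^1\}\subset K^N$ with $x^0_1=a$ and $x^1_1=b$. Its *signals* are the vectors $\sum_l\lambda_l(x^1_l-x^0_l)$ with $\lambda_l\ge0$. Two switches can be joined along their first column, giving a switch that carries the signals of both. The set $D_0$ of all signals is therefore a convex cone. It contains $b-a\ne0$.

*Step 1: maximization preserves signals.* Let $v$ be a signal of a switch $R$, with coefficients $\lambda_l$. Suppose $T(p)$ and $T(p+v)$ are defined. Choose $f$ with $\langle f,b-a\rangle=\sigma(p)-\sigma(p+v)$. On $R\times K$, maximize:

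$$\Big\langle y,\ p+\sum_l\lambda_l(x_l-x_l^0)\Big\rangle+\langle f,x_1\rangle.$$

The maximizers are exactly $(x^0,T(p))$ and $(x^1,T(p+v))$. They form a switch, so:

$$T(p+v)-T(p)\in D_0. \tag{12}$$

*Step 2: an obtuse pair gives hardness.* Suppose two signals have negative inner product. Place them on one switch $R$, with coefficients $\lambda,\lambda'$, and scale their inner product to $-4$. With $\bar x=(x^0+x^1)/2$, define:

$$\Psi(x,x')=\Big\langle\sum_l\lambda_l(x_l-\bar x_l),\ \sum_l\lambda'_l(x'_l-\bar x_l)\Big\rangle.$$

This function is expressible. On $R^2$, it equals $1$ for different states and $-1$ for equal states.

Put $\rho=\gamma_0/10$. Choose $\eta>0$ so that moving one argument by at most $\eta$ changes $\Psi$ by at most $\rho$. Choose a penalty $\Phi$ for $R$ with $\Phi\ge-\rho$ on $R$ and $\Phi\le-2\max|\Psi|$ at distance at least $\eta$ from $R$. For a graph with $m$ edges, give each vertex a block $z_i\in K^N$ and consider:

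$$\sum_{\text{edges }i<j}\Psi(z_i,z_j)+\sum_i\deg(i)\,\Phi(z_i). \tag{13}$$

Moving a block to a nearest point of $R$ and deleting its penalty loses at most $\rho\deg(i)$. Conversely, assignments in $R$ pay at most $2\rho m$ in penalties. The maximum of (13) is thus within $2\rho m$ of $2\,\mathrm{maxcut}-m$.

The finitely many coefficients defining $\Psi$ and $\Phi$ do not depend on the graph. Rounding them to fixed rationals, with weights kept nonnegative, adds error at most $\rho m$. Up to a known constant, the result is an instance of (1) with $\Sigma=O(m)$. For a small constant $c$, width $c\Sigma$ therefore encloses the maximum cut within $\gamma_0m$.

*Step 3: otherwise an ordered factor splits off.* If no pair of signals is obtuse, $D=\overline{D_0}$ is nonobtuse. Let $V=\operatorname{span}D\ne\{0\}$. By (12) and continuity, (4) holds for all $v\in D$.

For $z\in V^\perp$, both $z$ and $-z$ lie in $D^*$, so (4) is an equality. Thus $\sigma(\cdot+z)-\sigma(\cdot)$ is invariant under translations by $D$, and hence by $V$. We obtain:

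$$\sigma(v+z)=\sigma(v)+\sigma(z)\qquad(v\in V,\ z\in V^\perp).$$

Therefore $K=K'\times K''$ with $K'\subset V$ and $K''\subset V^\perp$, and $D$ orders $K'$ within $V$. If $K''$ is ordered, the product cone orders $K$. Otherwise $K''$ is hard by induction. For fields in $V^\perp$, the optima over $K$ and $K''$ differ by $W\max_{x\in K'}\|x\|^2$. A fixed rational approximation of this coefficient transfers hardness to $K$. □

### 4.4 Consequences for familiar geometries

**Corollary 11.** *With unrestricted fields, the following sets fall under Theorem 2(b): smooth convex bodies of dimension at least two and their boundaries, regular polygons other than the square, and polytopes with an acute triangular face. Every Minkowski sum or integral of segments with directions in one nonobtuse cone is ordered.*

*Proof.* Let $K$ be convex and ordered, and let $x$ maximize some $c\in\operatorname{int}D$. For any $y\in K$, Lemma 5 gives $u\in K$ with $u-y\in D$ and $u-x\in D^*$. Maximality forces $u=x$, so $K\subset x-D$. Thus $K$ has a corner at which all angles are at most $90^\circ$. This excludes smooth bodies and regular polygons with at least five sides.

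If $p$ exposes an edge $e$ of an ordered polytope, choose a small $v\in D$ with $\langle v,e\rangle\ne0$. Then $T(p+v)-T(p-v)=\pm e$ lies in $D$. All edges are therefore coherent, whereas the sides of an acute triangle satisfy (11).

Finally, enlarge the given nonobtuse cone by an orthant in the complement of its span. Each segment satisfies (4) for all $v$ in the closure of this cone, and support functions add. □

In particular, ground-state energies of XY and Heisenberg ferromagnets with site-dependent fields are NP-hard to approximate on general graphs. In contrast, the curved body $\int_0^{2\pi}[0,(1,\cos t,\sin t)]\,dt$ is ordered by a circular cone, whose order is not a lattice.

**Corollary 12 (Symmetric score tables).** *Let $M$ be a symmetric rational table on finitely many labels, with no row a convex combination of the others. Consider maximizing $\sum w_{ij}M_{x_ix_j}$ when some nodes have observed labels. Call $\{a,b\}$ visible if it is the exact set of maximizers of a strictly positive combination of the columns of $M$. The problem is polynomial-time solvable if the visible pairs can be oriented so that*

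$$M_{ac}+M_{bd}\ge M_{ad}+M_{bc}\qquad\text{for all visible }a\to b,\ c\to d,$$

*and is NP-hard otherwise.*

*Proof.* Let $H$ be generated by the columns of $M$, and let $K$ be the orthogonal projection of the probability simplex onto their span. This model is native, and its vertices correspond to the labels. The displayed condition is (2). □

Labels excluded by the row assumption can be removed one at a time, by separate affinity.

## 5 APPLICATION: RESIDUAL TUBES IN EVERY RANK

A thin tube splits into a nominal part and a small independent part. Interactions between two small parts have second order, which is why short–short pairs are absent from (C1).

**Lemma 13 (Splitting).** *There is a rational $\varepsilon_0>0$ such that $K_{\theta\varepsilon_0}=(1-\theta)K_0+\theta K_{\varepsilon_0}$ for $0\le\theta\le1$.*

*Proof.* We use vertex branches as in Anonymous (2026, Appendix B). Each basis of the tube inequalities gives a point affine in $\varepsilon$. Choose $\varepsilon_0$ so that each branch is feasible on all of $(0,\varepsilon_0]$ or on none of it. Every vertex of $K_{\theta\varepsilon_0}$ with $\theta>0$ is then the stated combination of the endpoints of its branch. The reverse inclusion follows by averaging the inequalities. □

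*Proof of Theorem 3.* Put $\theta=\varepsilon/\varepsilon_0\le1/2$.

*Lower bounds.* The projected tube is $Q_\varepsilon=(1-\theta)K_0+\theta Q$. Fields lie in $S$, so projection changes the score only by residual–residual terms. Their total has magnitude at most $nW\varepsilon^2$.

Let $e$ be a visible edge of $K_0$ or $Q$, and choose its exposing field generically in $S\cap e^\perp$. In the other summand, this field exposes a point or a parallel segment. Hence $Q_\varepsilon$ has a visible edge $\lambda e$, with $\lambda\ge1/2$ if $e$ is long and $\lambda\ge\theta$ if $e$ is short.

If (C0) fails, we obtain a cycle (11) in $Q_\varepsilon$ with $\kappa=\Omega(1)$. If (C1) fails, we obtain one with $\kappa=\Omega(\varepsilon)$, since every link involves a long edge. The cycle length does not depend on $\varepsilon$. Lemma 8 gives both lower bounds, because the projection error is of smaller order.

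*Linear width.* By Lemma 13, write $b_i=(1-\theta)a_i+\theta\tilde y_i$ with independent $a_i\in K_0$ and $\tilde y_i\in K_{\varepsilon_0}$. The pair terms involving some $\tilde y_i$ total between $0$ and $2n\theta W$. Dropping them leaves separate linear programs for the $\tilde y_i$ and a native instance on $K_0$. Under (C0), Theorem 1 solves that instance.

*Quadratic width.* Now drop only $\theta^2\sum w_{ij}\langle\tilde y_i,\tilde y_j\rangle$, which lies in $[0,n\theta^2W]$. The remaining score depends on $a_i\in K_0$ and $y_i=P\tilde y_i\in Q$. It has only $a$–$a$ and $a$–$y$ interactions. All its terms are nonnegative, so a column $a_i=0$ can be replaced by any other vertex without loss. We may therefore replace $K_0$ by the hull $K_0'$ of its nonzero vertices.

Choose an open convex cone $O'\subset S$ containing $C\setminus\{0\}$ that meets only those normal cones of $K_0$ that meet $C\setminus\{0\}$. The cone over a small convex neighborhood of a compact base of $C$ has this property. No field in $O'$ is maximized at $0$. Hence the edges of $K_0'$ exposed from $O'$ are among the long edges of (C1⁺).

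For small $\theta$, compactness gives $(1-\theta)K_0'+\theta Q\subset O'$. The conditional fields of $a_i$ and $y_i$ are, respectively:

$$(1-\theta)\Big(h_i+\sum_jw_{ij}\big((1-\theta)a_j+\theta y_j\big)\Big)\in\overline{O'},\qquad\theta\Big(h_i+(1-\theta)\sum_jw_{ij}a_j\Big)\in C.$$

Use the cone $O'$ for the $a_i$ and $\operatorname{relint}C$ for the $y_i$. Condition (C1⁺) gives (6), so Proposition 7 maximizes the remaining score exactly. The resulting enclosure has width $n\theta^2W$. Lifting each $y_i$ to $K_{\varepsilon_0}$ gives a feasible witness whose score lies in the enclosure.

Appendix B proves the assertions about general position and rank three. □

## 6 RELATED WORK

**Rank-two certification.** Anonymous (2026) introduces the tube model, the projection error bound, and the quadratic-width certificate. It also proves exact optimization hard for a plane in $\mathbb R^{16}$. Its algorithm is uniform in the plane and has explicit width $2nW\varepsilon^2$. Theorem 3 treats every rank and adds lower bounds proportional to $W$, with constants depending on $S$.

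**Valued constraint satisfaction.** Thapper & Živný (2016) show that every finite-valued language on a finite domain is solved by the local LP or is NP-hard. The existence of a dichotomy for a fixed polytope is therefore known. Their conditions concern fractional polymorphisms and functions expressible by arbitrary gadgets, and are testable in polynomial time for cores. Orienting label pairs to avoid a cut gadget is an idea from this literature (Kolmogorov & Živný, 2013). Theorem 1 shows that, for native pairwise models, the pairs exposed by a single field suffice. Its proof does not use the finite-domain dichotomy. When $-M$ is a metric, Corollary 12 concerns minimum $0$-extension, classified by Karzanov (2004) and Hirai (2016). The corollary needs no metric assumption.

**Symmetry and cone orders.** Lemma 4 follows known connections between the local LP, symmetric operations (Kolmogorov et al., 2015), and graph covers (Vontobel, 2013). Parallelogram exchanges for the coordinate order appear in Dziewulski & Quah (2024). Continuous submodular optimization (Bach, 2019) and its conic extension (Bian et al., 2017) work with lattice orders. Theorem 2 allows non-lattice cones and proves that an order is necessary.

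**Vector spins.** Kallaugher et al. (2024) classify product-state problems with weights of both signs. Piddock (2025) proves that rank-$k$ Max-Cut is hard to approximate, using a reduction between spheres of successive dimensions that is related in spirit to Lemma 10. Those problems allow repulsive interactions. In Theorem 2 all interactions are attractive, and the spin space is arbitrary.

## 7 CONCLUSION

Efficient certification of pairwise readouts is decided by how one vector responds to a linear field. For polytopes with native fields, the criterion is a sign test on visible edges. For compact sets with unrestricted fields, it is preservation of a cone order. Two cases are not classified here: curved sets with a restricted field cone, and degenerate subspaces that satisfy (C1) but not (C1⁺). For the latter we prove only width $O(\varepsilon W)$.

## A CLOSURE OF ENFORCEABLE SETS

*Proof of Lemma 9.* Expressible functions are closed under nonnegative combinations, using separate auxiliary columns, and under maximization over columns. The zero penalty enforces $K^N$. For a projection, maximize each penalty over the discarded columns.

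For products and intersections, add the penalties. This works because a compact set disjoint from $R\cap R'$ is the union of a compact set disjoint from $R$ and one disjoint from $R'$. To obtain the two sets, split according to which of $R,R'$ is farther away.

Finally, let $\Phi_k$ enforce $R$. For continuous $\Psi$ and compact $Z$, passing to convergent subsequences of maximizers gives:

$$\limsup_k\max_Z(\Psi+\Phi_k)\le\max_{Z\cap R}\Psi,\qquad\lim_k\max_{K^N}(\Psi+\Phi_k)=\max_R\Psi, \tag{14}$$

where an empty maximum is $-\infty$.

Let $\Psi$ be expressible, with maximum $\psi$ on $R$ attained on $R'$. For an integer $l\ge1$, let $Z_l$ consist of the points at distance at least $1/l$ from $R'$. Choose $t>0$ with $t(\Psi-\psi)<-l$ on $Z_l\cap R$. The function

$$\Phi'=t\Psi+\Phi_k-\max_{K^N}(t\Psi+\Phi_k)$$

is expressible and nonpositive. By (14), for large $k$ it is at least $-1/l$ on $R'$ and at most $-l$ on $Z_l$. Choosing one such function for each $l$ enforces $R'$. □

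## B GENERAL POSITION AND THE THREE WIDTH ORDERS

Write $f_j$ for the $j$th coordinate vector.

### B.1 General position

Suppose the normal cone $\mathcal N\subset S$ of an edge of $K_0$ contains a nonzero $p\in C$. This cone has dimension $r-1$ and is generated by signed vectors $\pm Pf_j$ for the active coordinates. By Carathéodory's theorem, $p$ is a strictly positive combination of such generators over an index set $I$ with $|I|<r$.

Let $Z$ index the zero coordinates of $p$. The submatrix $P_{Z,I}$ has a nonzero kernel. In general position, this forces $|Z|<|I|$, and $P_{Z,I}$ has full row rank. A small change in the coefficients therefore gives a strictly positive vector in $\mathcal N$. Thus $\operatorname{relint}C$ meets $\mathcal N$, and hence meets $\operatorname{relint}\mathcal N$. The edge is visible, so (C1) and (C1⁺) coincide.

If $n\ge2r-1$, none of the relevant minors vanishes identically on the Grassmannian. Given row and column sets of equal size less than $r$, match their unshared indices. Span a subspace by $f_j$ for the shared indices, $f_j+f_{j'}$ for the matched pairs, and enough unused coordinate vectors to reach rank $r$. There are enough, since the number of matched pairs is at most $r-1\le n-r$. For this subspace the minor is nonzero. Almost every subspace is therefore in general position.

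### B.2 Constant width

Take $S=\{b\in\mathbb R^4:b_1+b_2+b_3=b_4\}$. The field $(2,2,1,5)$ and its permutations in the first three coordinates expose the sides of the equilateral triangle $K_0\cap\{b_4=1\}$. Thus (C0) fails. Width $nW$ is always attainable by dropping the pair terms, so the optimal order is $W$.

### B.3 Linear width

Take $S=\nu^\perp$ with $\nu=(1,1,2,-2)$. The tube is the cube intersected with $|\langle\nu,b\rangle|\le t$, where $t=5\varepsilon$. Take the radii small enough that $t<1$.

A maximizer of a strictly positive field has $\langle\nu,b\rangle=t$, since otherwise it could move toward $\mathbf 1$. It also has $b_4=1$, since otherwise $b_4$ could rise together with one of the first three coordinates. All visible faces therefore lie in the polygon:

$$(b_1,b_2)\in[0,1]^2,\qquad b_1+b_2\ge t,\qquad b_3=(2+t-b_1-b_2)/2,\qquad b_4=1.$$

At $t=0$, its edge directions are $e=(2,0,-1,0)$ and $e'=(0,2,-1,0)$. The fields $(4,2,8,11)$ and $(2,4,8,11)$ expose edges in these directions. Since $\langle e,e'\rangle=1$, (C0) holds.

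For $t>0$, the field $(1,1,4,5)$ exposes an edge with direction $\delta=(1,-1,0,0)\in S$, which projects to a short edge. We have $\langle e,e'\rangle\langle e',\delta\rangle\langle\delta,e\rangle=-4$. Thus (C1) fails, and the optimal order is $\varepsilon W$.

### B.4 Quadratic width

Take $S=\{(x,Yx):x\in\mathbb R^3\}\subset\mathbb R^6$, where:

$$Y=\tfrac15(4I-\mathbf 1\mathbf 1^\top),\qquad Y^{-1}=\tfrac54(I+\mathbf 1\mathbf 1^\top),\qquad G=I+Y^2=\tfrac1{25}(41I-5\,\mathbf 1\mathbf 1^\top).$$

Since $\|Y\|_\infty=1$, the tube consists of the cube points $b=(x-Yz,\,Yx+z)$ with $\|z\|_\infty\le\varepsilon$.

The fields in $C$ are $(Y^{-1}\xi,\xi)$ with $\xi\ge0$. Such a field scores $b$ as $\langle\mu,x\rangle$, where $\mu=(Y^{-1}+Y)\xi$ is strictly positive for $\xi\ne0$. The constraint $x-Yz\le\mathbf 1$ bounds this score by $\langle\mu,\mathbf 1\rangle+\langle G\xi,z\rangle$. Equality holds exactly at:

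$$b=\big(\mathbf 1,\ \tfrac15\mathbf 1+Gz\big),$$

which is feasible for all $\|z\|_\infty\le\varepsilon\le1/10$.

At $\varepsilon=0$, every nonzero field of $C$ has the same unique maximizer. Hence (C1⁺) holds vacuously, and width $O(\varepsilon^2W)$ is attainable.

For $\xi=(5,18,18)$, we have $25G\xi=(0,533,533)$. This field and its permutations expose three edges of $K_\varepsilon$, with vectors $2\varepsilon(0,Gf_j)$. None is orthogonal to $S$, because $Y$ is invertible. For $j\ne l$, their inner products are:

$$4\varepsilon^2(G^2)_{jl}=-\tfrac{268}{125}\,\varepsilon^2.$$

They satisfy (11). Lemma 8, applied directly to $K_\varepsilon$, shows that width $c\varepsilon^2W$ is NP-hard for an absolute $c>0$. This completes the proof of Theorem 3. □
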